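# Near-Optimal Inference for Exponential Families with Many Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals in an arbitrary exponential family with $D$ parameters on a finite domain. The classical theory of maximum likelihood needs moment conditions and $m\gg D^2$ samples. We give an estimator whose normal approximation holds in finite samples with no moment condition, and whose variance attains the Cramér–Rao bound after a set of probability $\tilde O(D/m)$ is discarded. Given a mild lower bound on the cell probabilities, it runs in polynomial time, and it discards nothing unless some cell has leverage above $m/\mathrm{polylog}$. Both thresholds are optimal up to logarithmic factors. As a consequence, near-proper $\chi^2$ learning extends from Bayes nets to all exponential families, with a guarantee for each individual probability.

## 1 Introduction

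Many models for discrete data are built from an *exponential family*. Such a family is specified by a domain $\Sigma$ of $M$ cells, together with a weight $\mu(x)>0$ and a feature vector $\phi(x)\in\mathbb R^D$ for each cell. Its members are the distributions
$$P(x)=\mu(x)e^{\langle\theta,\phi(x)\rangle}.$$
We take the features to span $\mathbb R^D$ and the first feature to be $1$, so that $\theta_1$ normalizes. Markov random fields and log-linear models are examples. The positive Bayes nets on a given $n$-vertex DAG of in-degree $d$ lie in a family with $D\le 2^{d+1}n$.

About $D$ samples suffice to learn $P$ in Hellinger distance, but this says little about any one probability or parameter. To test the in-degree of a Bayes net, Arora, Bhattacharyya, Canonne and Yang [ABCY23] needed a finer guarantee, in $\chi^2$ divergence. They showed that it costs $\Omega(2^{n/2})$ samples on the whole domain, yet becomes cheap once a set of small probability is discarded. They call this *near-proper* learning. Their algorithm relies on the product form of a Bayes net.

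Statistics has an older gap of the same kind. Write
$$\mathcal I(P,S)=\sum_{x\in S}P(x)\phi(x)\phi(x)^\top .$$
For a parameter $\langle u,\theta\rangle$ with $u_1=0$, the Cramér–Rao variance from $m$ samples is $u^\top\mathcal I(P,\Sigma)^{-1}u/m$. Portnoy [Por88] showed, under moment conditions, that the maximum likelihood estimate is asymptotically normal with this variance when $D^2/m\to0$. He also showed that this condition can be necessary even for a single coordinate.

We show that discarding a small set closes this gap in every exponential family on a finite domain. The *leverage* of a cell $x$ is $\phi(x)^\top\mathcal I(P,\Sigma)^{-1}\phi(x)$, and its mean under $P$ is $D$.

**Theorem 1.1 (Main Theorem, informal; see Theorem 5.1).** *From $m$ samples of any member $P$ of any such family, one can compute $\hat\theta$ and a matrix $H$ with the following properties. For every $u$ in the range of $H$, the error $\langle u,\hat\theta-\theta\rangle$ is approximately normal with mean zero and variance $u^\top H^+u/m$. Moreover,*
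$$H\succeq(1-o(1))\,\mathcal I(P,S)\quad\text{for a set with}\quad P(S)\ge1-\frac Dm\,\mathrm{polylog}(m\log M).$$
*If $P\ge e^{-L}$ everywhere, with $L\ge\log m$, the same is possible in time $\mathrm{poly}(m,M)$, with $\mathrm{poly}(L)$ in place of the polylogarithm. In that case $S=\Sigma$ whenever all leverages are at most $m/\mathrm{poly}(L)$.*

Two cases illustrate the theorem.

- Suppose all linear combinations of the features have bounded kurtosis. Then discarding a small set loses little information, and Portnoy's condition is replaced by $D\,\mathrm{polylog}(m\log M)\ll m$.
- Consider a hierarchical log-linear model whose cell probabilities are $\Omega(1/M)$. Then all parameters get intervals of Cramér–Rao length, in polynomial time, from $D\,\mathrm{polylog}\,M$ samples. For a $k\times k\times k$ table with no three-factor interaction this is $\tilde O(k^2)$ samples, so almost every cell is empty.

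The proof comes with three further results.

(1) We estimate the probabilities of individual cells, including cells that are never observed, with small relative error and negligible bias (Propositions 4.2 and 4.5).

(2) We obtain simultaneous confidence intervals for all cell probabilities. These give a near-proper $\chi^2$ learner for every subset of every exponential family (Corollary 5.2).

(3) We prove that neither threshold in Theorem 1.1 can be improved by more than logarithmic factors (Proposition 4.6). We also show that a $\chi^2$ learner for Bayes nets that keeps the given DAG and discards nothing needs $2^{n-o(n)}$ samples (Proposition 4.7).

## 2 Related work

Learning in $\chi^2$ became a tool for testing through [ADK15]. Its minimax rate for unstructured distributions was found in [KOPS15]. High-probability bounds were given in [ABCY23] and sharpened by Louati [Lou25]. These works add pseudo-counts to observed frequencies, either of the cells or of the conditional tables of a Bayes net. A general exponential family has no such tables.

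Inference with many parameters goes back to Neyman and Scott [NS48]. For least squares, Huber [Hub73] showed that small leverage suffices for all contrasts to be asymptotically normal. Theorem 1.1 gives a counterpart of his result for exponential families. Haberman [Hab77] and Portnoy [Por88] analyzed maximum likelihood in growing dimension.

Several works pass the quadratic barrier under additional assumptions. Lin et al. [LSM+24] show that the jackknife reaches $m\gtrsim D^{3/2}$ for sufficiently smooth estimating equations. Koltchinskii [Kol22] reaches $D\le m^\alpha$ for any $\alpha<1$ under smoothness assumptions, in models that include log-concave exponential families. Sur and Candès [SC19] treat $D$ proportional to $m$ in logistic regression with Gaussian covariates. We know of no earlier result that attains the Cramér–Rao bound in nearly linear dimension for arbitrary features.

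We use several known ideas. Estimating a power series term by term from independent samples is standard in functional estimation [Nem00, RLTV08]. Newton's method with a box constraint appears in matrix scaling [CMTV17]. Repeated removal of high-leverage points is studied in [DV04]. Section 4.4 uses barycentric spanners [AK08], sample compression [FW95], and an entropy inequality in the style of [Csi84].

## 3 Overview

Let $Q=\mu e^{\langle a,\phi\rangle}$ be a preliminary estimate. Since $\log(P/Q)=\langle\theta-a,\phi\rangle$, a weighted least-squares fit of $\log(P/Q)$ recovers $\theta$ exactly. Suppose $P/Q$ is close to $1$ on every retained cell, and that we can draw independent, nearly unbiased estimates of this ratio. Then we can estimate the series for the logarithm term by term, and the fit has negligible bias. Section 5 carries this out. The difficulty is to obtain such estimates when most cells are never observed, and we give two constructions.

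The first follows Newton's method for the *population* likelihood, which converges in polylogarithmically many rounds. Its iterates depend on the unknown $P$, so we estimate them without bias. Each product needs independent estimates of its factors, which would naively multiply the sample size in every round. We instead keep the iterate as a power series truncated at degree $K$, and evaluate it on triangular matrices built from only $K$ batches. Newton's method also needs a projection onto a box, which is not a power series. We project an estimate of the iterate and add the resulting displacement as a known constant. For the unknown iterate, this is an exact projection onto a slightly shifted box.

The second construction needs no lower bound on $P$, but is not computationally efficient. It uses the conditional expectation of a cell count given the sufficient statistic. After rounding, that statistic has entropy $\tilde O(D)$, which forces the estimate to be accurate on most cells. We identify these cells by adding one artificial sample and checking that the estimate barely moves.

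**Preliminaries.** Logarithms are natural, and $H^+$ is the pseudoinverse. For $v\in\mathbb R^D$ write $v(x)=\langle v,\phi(x)\rangle$, $Q_v(x)=\mu(x)e^{v(x)}$ and $\|v\|_F^2=v^\top Fv$. Thus $P=Q_\theta$, while other $Q_v$ need not be normalized. We use $\mathcal I(W,S)$ for any nonnegative weights $W$.

A set $A\subseteq\Sigma$ is *$\ell$-regular* if $v(x)^2\le\ell\sum_{y\in A}P(y)v(y)^2$ for all $v$ and all $x\in A$. So $\Sigma$ is $\ell$-regular exactly when all leverages are at most $\ell$.

We take $m,M\ge3$ and work in one of two settings.

- **Setting A.** We know a number $L\ge\log m$ with $P\ge e^{-L}$ everywhere. Hence $D\le M\le e^L$.
- **Setting B.** $P$ is any member of the family, and $L=\log(m\log M)$.

In both settings, fix $\delta\in(0,1/2]$ and put
$$\Lambda=L/\delta,\qquad\kappa=\Lambda^{-9},\qquad K=\lceil20L\rceil .$$
We assume $m\ge\Lambda^C$ for a large absolute constant $C$, on which no implied constant depends. In particular $L$ exceeds any fixed constant. Sample sizes are rounded up, and exponents are not optimized.

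*Polynomial time* means $\mathrm{poly}(m,M)$ elementary real operations and solutions of linear or convex quadratic programs of polynomial size. We do not track bit precision.

We use four standard facts.

- $p\log(p/q)-p+q\ge(\sqrt p-\sqrt q)^2$.
- The total variation distance between two vectors of independent Poisson variables is at most the $\ell_1$ distance between their means.
- (Matrix Bernstein [Tro12].) Let $X_1,\dots,X_n$ be i.i.d. $D\times D$ matrices with $0\preceq X_i\preceq\ell\,\mathrm{Id}$ and $\mathbb EX_i\preceq\mathrm{Id}$. For $\epsilon\le1\le\ell$, their average is within $\epsilon$ of its mean in operator norm, except with probability $2De^{-n\epsilon^2/3\ell}$.
- (Berry–Esseen.) Let $Z$ be the sum of a centered Gaussian and $\sum_xg_x(N_x-\mathbb EN_x)$, with Poisson $N_x$ and all variables independent. If $Z$ has variance $s^2$, its Kolmogorov distance from $\mathcal N(0,s^2)$ is $O(\max_x|g_x|/s)$.

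## 4 Learning individual probabilities

Both constructions produce the following object.

**Definition 4.1.** A *pilot* consists of a set $S$, a vector $a$, a matrix $F\succeq0$, and a procedure that uses $O(m/\Lambda^4)$ fresh samples to output a function $R:S\to\mathbb R$. Put $Q=Q_a$ and $r=P/Q$. The pilot is *accurate* if there is a set $S'\subseteq S$ such that:

- **(A1)** $P(S')\ge1-D\Lambda^{O(1)}/m$, $\ \mathcal I(Q,S)\preceq2F$, and $\|\theta-a\|_F\le e^{2L}$.
- **(A2)** For all $x\in S'$, $\ |r(x)-1|\le\kappa$ and $\mathbb E(R(x)-1)^2\le\kappa^2$.
- **(A3)** For every $c:S'\to\mathbb R$,
$$\mathbb E\Big|\sum_{S'}Qc\,(R-r)\Big|\le\frac{\Lambda^7}{\sqrt m}\Big(\sum_{S'}Qc^2\Big)^{1/2}.$$
- **(A4)** $(P+Q)(S\setminus S')\le e^{-\Lambda^3}$, and on $S\setminus S'$ we have $|R|\le m$ and $|\log r|\le e^{2L}$.

### 4.1 A Newton iteration on power series

**Proposition 4.2.** *In Setting A, a polynomial-time algorithm uses $O(m/\Lambda^2)$ samples and, with probability $1-O(1/\Lambda)$, outputs an accurate pilot. Its procedure runs in polynomial time, $S'=S$, and $S$ contains every $(m/\Lambda^{40})$-regular set.*

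The proof occupies Sections 4.1–4.3. Set
$$\ell=m/\Lambda^{40},\qquad\tau=\Lambda^{-11},\qquad\gamma=L^{-3},\qquad J=\lceil24L^4\rceil .$$
Let $\mathcal B(S)$ be the set of $v$ with $-L-1\le\log Q_v(x)\le1$ for all $x\in S$.

The algorithm runs for $J$ rounds and maintains $S$, $F$ and $a$. The analysis also follows a polynomial $w[z]=\sum_{k=1}^Kw_kz^k$ with coefficients in $\mathbb R^D$. This polynomial depends on $P$, so the algorithm does not know it.

Initially $S=\Sigma$, $F=\sum_x\phi(x)\phi(x)^\top$, $w=0$, and $a$ is any point of $\mathcal B(\Sigma)$. In each round write
$$Q=Q_a,\qquad B=\mathcal I(Q,S),\qquad G=F+2B .$$
In Sections 4.1–4.3, a superscript $+$ marks a value in the next round.

**Algorithm 1 (one round).**

1. Define the unknown polynomial
$$y[z]=w[z]+G^{-1}\sum_{x\in S}\phi(x)\Big(z\big(P(x)-Q(x)\big)-Q(x)\big(e^{w[z](x)}-1\big)\Big)\bmod z^{K+1}.\tag{1}$$
2. Let $\mathcal U$ consist of the vectors $\phi(x)$, $x\in S$, and the columns of a Cholesky factor of $F$. As described in Section 4.2, find $v_1,\dots,v_K$ with
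$$2^k|\langle y_k-v_k,u\rangle|\le\tau\quad\text{for all }k\text{ and all }u\in\mathcal U.\tag{2}$$
3. Put $w_k^+=y_k-v_k$. Let $a^+$ be the projection of $a+\sum_kv_k$, in the norm $\|\cdot\|_G$, onto
$$\mathcal C=\{b\in\mathcal B(S):|b(x)-a(x)|\le1/2\text{ for all }x\in S\}.$$
4. Let $\hat P$ be the empirical distribution of $m/\Lambda^7$ fresh samples. Put
$$F^+=\mathcal I(\hat P,S)+F/J,\qquad S^+=\{x\in S:\phi(x)^\top(F^+)^{-1}\phi(x)\le\ell\}.$$

A round *succeeds* if (2) holds and $\pm(\mathcal I(\hat P,S)-\mathcal I(P,S))\preceq F/J$. As long as all rounds succeed, the following invariants hold for all $x\in S$ and all $k$:
$$\mathcal I(P,S)\preceq F,\qquad\phi(x)^\top F^{-1}\phi(x)\le\ell,\qquad a\in\mathcal B(S),\qquad2^k|w_k(x)|\le\tau.\tag{3}$$
Indeed, they hold initially, and a successful round gives (2) and
$$\mathcal I(P,S)\preceq F^+\preceq\mathcal I(P,S)+2F/J\preceq(1+2/J)F.\tag{4}$$
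Given (3), matrix Bernstein shows that step 4 fails with probability at most $e^{-L}$.

We will also need a truncation bound. By (3), the coefficients $c_k$ of $e^{w[z](x)}$ satisfy $\sum_k2^k|c_k|\le e^{K\tau}\le2$. Hence
$$\sum_{k>K}|c_k|\le2^{-K}.\tag{5}$$

### 4.2 Unbiased simulation of the iterates

Draw $K$ fresh batches of $n$ samples each, with empirical distributions $\hat P_1,\dots,\hat P_K$. We use strictly upper triangular matrices indexed by $\{0,\dots,K\}$. Let $\mathsf N$ have ones in the positions $(j-1,j)$, and let $\mathsf Z(x)$ have the entries $\hat P_j(x)-Q(x)$ there. Their other entries are zero.

A *replay* goes through all rounds so far. It uses the stored values of $S,Q,G,v_k$, and the same $K$ batches in every round. Starting from $\mathsf w=0$, it computes
$$\mathsf y=\mathsf w+G^{-1}\sum_{x\in S}\phi(x)\Big(\mathsf Z(x)-Q(x)\big(e^{\mathsf w(x)}-\mathrm{Id}\big)\Big),\qquad\mathsf w^+=\mathsf y-\sum_kv_k\mathsf N^k .$$
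The entries of $\mathsf w$ and $\mathsf y$ are vectors in $\mathbb R^D$, and $\mathsf w(x)$ is the real matrix with entries $\mathsf w_{ij}(x)$.

By induction, entry $(i,j)$ is a function of batches $i+1,\dots,j$, and this function depends only on $j-i$. So the factors of every product $\mathsf w_{i_0i_1}(x)\mathsf w_{i_1i_2}(x)\cdots$ in the matrix exponential are independent. Conditionally on the stored values, taking expectations therefore reproduces (1):
$$\mathbb E\mathsf w_{0k}=w_k,\qquad\mathbb E\mathsf y_{0k}=y_k .$$

To bound the noise, define $\sigma(V)=\sup_{\|b\|\le1}\mathrm{sd}\langle b,V\rangle$ for a random element $V$ of a Hilbert space. A linear map multiplies $\sigma$ by at most its operator norm. On $\mathbb R^D$ we use the norm $\|\cdot\|_G$ of the current round, and on functions we use $(\sum_SQY^2)^{1/2}$.

For a random function $Y$, also put $\alpha(Y)=\max_{x\in S}(\mathbb EY(x)^2)^{1/2}$. If $Y$ and $Y'$ are independent, then
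$$\alpha(YY')\le\alpha(Y)\alpha(Y'),\qquad\sigma(YY')\le\alpha(Y)\sigma(Y')+\sigma(Y)\alpha(Y').\tag{6}$$
For the second bound, write the centered product as $Y(Y'-\mathbb EY')+(Y-\mathbb EY)\mathbb EY'$, and condition on $Y$ in the first term.

For our triangular matrices put $\sigma(\mathsf Y)=\sum_{k\ge1}2^k\sigma(\mathsf Y_{0k})$, and define $\alpha(\mathsf Y)$ in the same way. By the independence just noted, (6) also holds for matrix products. Summing over the exponential series gives
$$\alpha(e^{\mathsf Y}-\mathrm{Id})\le e^{\alpha(\mathsf Y)}-1,\qquad\sigma(e^{\mathsf Y}-\mathrm{Id}-\mathsf Y)\le(e^{\alpha(\mathsf Y)}-1)\,\sigma(\mathsf Y).\tag{7}$$

**Lemma 4.3.** *Suppose all earlier rounds succeeded, and $n\ge m/\Lambda^9$. Then*
$$\sigma(\mathsf w)\le30J/\sqrt n,\qquad\alpha(\mathsf w(\cdot))\le\kappa/4,\qquad\sigma(\mathsf y)\le40J/\sqrt n .$$
*The first two bounds also hold after the last round.*

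*Proof.* We use induction on the round. Our parameters give $40J\sqrt{\ell/n}=O(\Lambda^{-11.5})\le\tau/4$. So the first bound and (3) imply the second:
$$\alpha(\mathsf w(\cdot))\le K\tau+\sqrt\ell\,\sigma(\mathsf w)\le\kappa/4 .$$

Now write
$$\mathsf y=(\mathrm{Id}-G^{-1}B)\mathsf w+G^{-1}\sum_S\phi\,\mathsf Z-G^{-1}\sum_SQ\phi\,\big(e^{\mathsf w(\cdot)}-\mathrm{Id}-\mathsf w(\cdot)\big).\tag{8}$$
The first term has $\sigma$ at most $\sigma(\mathsf w)$. The second has $\sigma$ at most $2/\sqrt n$, because $\mathcal I(P,S)\preceq G$. Since $B\preceq G$, the map $v\mapsto v(\cdot)$ and its adjoint $Y\mapsto G^{-1}\sum_SQ\phi Y$ are contractions. By (7), the third term has $\sigma$ at most $(\kappa/2)\sigma(\mathsf w)$. This proves the bound on $\sigma(\mathsf y)$.

Subtracting the constants $v_k$ does not affect $\sigma$, but the norm changes in the next round. Since $Q^+\le e^{1/2}Q$ on $S$, (4) gives
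$$G^+\preceq(1+2/J)(F+4B)\preceq4G .$$
Thus the bounds on the last two terms of (8) at most double.

For the first term, diagonalize $F$ and $B$ simultaneously. The inequality $(1+b)^2(1+4b)\le(1+2b)^3$, valid for $b\ge0$, shows that $\mathrm{Id}-G^{-1}B$ is a contraction from $\|\cdot\|_G$ to $\|\cdot\|_{F+4B}$. Therefore
$$\sigma(\mathsf w^+)\le(1+1/J+\kappa)\,\sigma(\mathsf w)+4/\sqrt n .$$
As $\kappa\le1/J$, at most $J$ iterations give $\sigma(\mathsf w)\le4e^2J/\sqrt n\le30J/\sqrt n$. ∎

We can now implement step 2. Run $O(L)$ independent replays with $n=m/\Lambda^9$. Every $u\in\mathcal U$ has $u^\top G^{-1}u\le\ell$, so $2^k\langle\mathsf y_{0k},u\rangle$ has standard deviation at most $\tau/4$. Except with probability $e^{-L}$, the medians over the replays are all within $\tau/2$ of the values $2^k\langle y_k,u\rangle$.

A linear program then finds $v_k$ with every $2^k\langle v_k,u\rangle$ within $\tau/2$ of the corresponding median. It is feasible because $y_k$ is a solution, and any solution satisfies (2).

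The $J$ rounds use $O(m/\Lambda^3)$ samples in total. They all succeed except with probability $2Je^{-L}\le1/\Lambda$.

### 4.3 Proof of Proposition 4.2

Let $h=a+w[1]$ and $\Delta=\theta-h$.

**Lemma 4.4.** *If all rounds succeed, then at the end $\|\Delta\|_F\le m^{-4}$.*

*Proof.* Consider the convex function
$$\Phi_S(b)=\sum_{S}\big(Q_b-P+P\log(P/Q_b)\big).$$
Its summands are nonnegative and vanish at $b=\theta$. With $d=(\theta-b)(x)$, each summand is at least
$$(\sqrt P-\sqrt{Q_b})^2\ge\max(P,Q_b)\,\frac{d^2}{(2+|d|)^2}.$$
For $b=h$ or $b=h^+$ we have $|d|\le L+2$ on $S$. Hence, for these $b$,
$$\sum_{x\in S}\max(P,Q_b)(x)\,(\theta-b)(x)^2\le2L^2\Phi_S(b).\tag{9}$$

Let $\psi_t=e^{2L}(1-\gamma/2)^t$, so that $e^{-11L}\le\psi_J\le e^{-10L}$. We prove by induction that after $t$ rounds
$$\Phi_S(h)\le\psi_t,\qquad\|\Delta\|_F^2\le4L^2\psi_t .$$
The case $t=J$ gives the lemma. The case $t=0$ follows from $M\le e^L$ and $a\in\mathcal B(\Sigma)$.

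Assume both bounds for $t$, and put $\rho=3L\sqrt{\psi_t}$. Since $Q\le e^\tau Q_h$, (9) gives $\|\Delta\|_G\le\rho$.

*The gradient.* Let $g=-\nabla\Phi_S(h)=\sum_S\phi\,(P-Q_h)$. Convexity gives $\langle g,\Delta\rangle\ge\Phi_S(h)$. By the mean value theorem, $g=\mathcal I(W,S)\Delta$ for weights $0\le W\le P+Q_h$. Since $\mathcal I(W,S)\preceq G$, we get $\|g\|_{G^{-1}}\le\rho$. By (1) and (5),
$$a+y[1]=h+G^{-1}\tilde g,\qquad\text{where}\qquad\|\tilde g-g\|_{G^{-1}}\le2^{-K}\sqrt{Q(S)}\le e^{-7L}\rho .$$

*The projection.* Let $\xi=w^+[1]=y[1]-\sum_kv_k$, so that $|\xi(x)|\le\tau$ on $S$. Translating step 3 by $\xi$ shows that $h^+=a^++\xi$ is the projection of $a+y[1]$ onto $\mathcal C+\xi$. Equivalently, $h^+$ minimizes
$$-\langle\tilde g,b-h\rangle+\tfrac12\|b-h\|_G^2\quad\text{over }b\in\mathcal C+\xi.\tag{10}$$

The point $b^*=h+\gamma\Delta$ lies in $\mathcal C+\xi$. First, $|(b^*-\xi-a)(x)|\le2\tau+\gamma(L+2)\le1/2$. Second, $\log Q_{b^*-\xi}$ is within $2\tau\le\gamma$ of
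$$(1-\gamma)\log Q_a+\gamma\log P\in[-L-1+\gamma,\,1-\gamma].$$
Projections are nonexpansive, so $\|h^+-b^*\|_G\le\|G^{-1}\tilde g-\gamma\Delta\|_G$. It follows that $\|h^+-h\|_G\le2\rho$.

*The progress.* On the segment from $h$ to $h^+$ we have $Q_b\le2Q$, so the Hessian of $\Phi_S$ is at most $G$ there. Taylor's theorem and a comparison of $h^+$ with $b^*$ in (10) give
$$\Phi_S(h^+)\le\Phi_S(h)-\gamma\langle g,\Delta\rangle+\tfrac12\gamma^2\rho^2+3e^{-7L}\rho^2\le(1-\gamma+9\gamma/L)\,\psi_t\le\psi_{t+1}.$$
Passing from $S$ to $S^+$ only decreases $\Phi$. Finally, by (4) and (9),
$$\|\Delta^+\|_{F^+}^2\le2L^2\psi_{t+1}+(2/J)(3\rho)^2\le4L^2\psi_{t+1}.\qquad∎$$

*Proof of Proposition 4.2.* Output the final $S$, $a$ and $F$. The procedure performs one replay with $n=m/\Lambda^5$ and returns
$$R(x)=\sum_{k=0}^K\big(e^{\mathsf w(x)}\big)_{0k}.$$

By (5), $\mathbb ER(x)$ is within $2^{-K}$ of $Q_h(x)/Q(x)$. By Lemma 4.4 and (3), $|\Delta(x)|\le m^{-3}$ on $S$. Hence $|\mathbb ER-r|\le m^{-2}$. Lemma 4.3 and (7) give $\alpha(R-1)\le\kappa/2$ and $\sigma(R)=O(\Lambda^{6.5}/\sqrt m)$. These bounds imply (A2) and (A3), and (A4) is vacuous.

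By (4) and Markov's inequality, each round discards $P$-mass at most $\mathrm{tr}\big((F^+)^{-1}\mathcal I(P,S)\big)/\ell\le D/\ell$. Also $\mathcal I(Q,S)\preceq2F$, since $Q\le2P$ on $S$. The Cholesky columns in (2) give $\|w[1]\|_F\le\sqrt D$, so $\|\theta-a\|_F\le e^{2L}$. This proves (A1).

Lastly, if $A\subseteq S$ is $\ell$-regular, then $F^+\succeq\mathcal I(P,A)$, and so $A\subseteq S^+$. ∎

### 4.4 Learning without a lower bound on $P$

**Proposition 4.5.** *In Setting B, suppose $D\le m/\Lambda^C$. Then $O(m/\Lambda^2)$ samples yield an accurate pilot with probability $1-O(1/\Lambda)$.*

*Proof.* Put $m_0=m/\Lambda^2$ and $\eta_0=D\Lambda^4/m$.

*Step 1: an effective support.* Draw $m_0$ samples. Among them choose $b_1,\dots,b_p$, with $p\le D$, whose features form a basis of maximal volume for the span of the sampled features. Let $S_0$ be the set of cells for which
$$\phi(x)=\sum_ic_i(x)\phi(b_i)\quad\text{with all }|c_i(x)|\le1 .$$
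By Cramer's rule, $S_0$ contains every sample. A union bound over the choice of at most $D$ sample indices gives
$$\Pr[P(S_0)<1-\eta_0]\le(m_0+1)^De^{-\eta_0(m_0-D)}\le1/m .$$
Except with probability $1/m$, every sample also has $P(x)\ge1/(m^2M)$. Each $\theta(b_i)$ then lies in a known interval of length at most $e^L$.

*Step 2: a first estimate.* On $S_0$, the function $Q_a$ depends only on the numbers $a(b_i)$. Let these range over a grid of mesh $m^{-3}$ in the known intervals, keeping only points with $Q_a(S_0)\le2$. There are $e^{O(DL)}$ such points. One of them, $a^*$, has $|\log(Q_{a^*}/P)|\le m^{-2}$ on $S_0$.

Draw $\mathrm{Poisson}(m_0)$ samples, and let $a$ maximize the Poisson likelihood of the counts on $S_0$. At a cost of $O(1/m)$ in total variation, we may assume that the counts come from $Q_{a^*}$. A given point $b$ is then at least as likely as $a^*$ with probability at most the Hellinger affinity, which is $\exp\big(-\frac{m_0}2\sum_{S_0}(\sqrt{Q_b}-\sqrt{Q_{a^*}})^2\big)$. So, except with probability $O(1/m)$, the estimate $Q=Q_a$ satisfies
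$$\sum_{S_0}(\sqrt P-\sqrt Q)^2\le\eta_0.\tag{11}$$

Put $F=D\sum_i\phi(b_i)\phi(b_i)^\top$. Then $\mathcal I(Q,S_0)\preceq2F$ and $\|\theta-a\|_F\le e^{2L}$. Also $|\log r|\le e^{2L}$ on $S_0$.

*Step 3: rounding.* On $S_0$ we have $P=Qe^{\langle\beta,c(x)\rangle}$, where $\beta_i=(\theta-a)(b_i)$. Let $\nu_x=\lfloor e^{6L}c(x)\rfloor\in\mathbb Z^p$. Replacing $c(x)$ by $e^{-6L}\nu_x$ changes $\log P$ by at most $m^{-4}$. It therefore changes the law of the Poisson counts used below by $O(m^{-3})$ in total variation.

Our output $R$ will lie in $[0,m]$, so these errors fit in the slack of the bounds below. We may thus assume that $P=Q\exp(e^{-6L}\langle\beta,\nu_x\rangle)$ on $S_0$.

Let $k=\lceil\Lambda^{22}\rceil$ and $n=m/(k\Lambda^4)$. A *block* consists of $\mathrm{Poisson}(n)$ samples, with counts $N_x$. The statistic $T=\sum_{x\in S_0}N_x\nu_x$ is sufficient for $\beta$, so
$$\rho_x(t)=\frac{\mathbb E[N_x\mid T=t]}{nQ(x)}$$
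is a known function. For every $f\ge0$, the Poisson identity $\mathbb E[N_xf(T)]=nP(x)\,\mathbb Ef(T+\nu_x)$ gives
$$\mathbb E[\rho_x(T)f(T)]=r(x)\,\mathbb Ef(T+\nu_x).\tag{12}$$

*Step 4: an entropy bound.* Fix a value $t$ of $T$, and put $g_x=\mathbb E[N_x\mid T=t]$ and $\lambda_x=nP(x)$. For every $u\in\mathbb R^{S_0}$, Jensen's inequality gives
$$\exp\Big(\sum_x\lambda_x(e^{u_x}-1)\Big)=\mathbb Ee^{\langle u,N\rangle}\ge\Pr[T=t]\,e^{\langle u,g\rangle}.$$
Optimizing over $u$ yields
$$\log\frac1{\Pr[T=t]}\ge\sum_x\Big(g_x\log\frac{g_x}{\lambda_x}-g_x+\lambda_x\Big)\ge\sum_x(\sqrt{g_x}-\sqrt{\lambda_x})^2 .$$
Each coordinate of $T$ is an integer with mean absolute value $e^{O(L)}$, so $T$ has entropy $O(DL)$. Averaging over $t$ and using (11), we get
$$\sum_{x\in S_0}Q(x)\,\mathbb E\big(\sqrt{\rho_x(T)}-1\big)^2\le D\Lambda^{O(1)}/m.\tag{13}$$

*Step 5: choosing $S$.* Let $\kappa_1=\kappa/10$ and $\mathcal G_x=\{t:|\rho_x(t)-1|\le\kappa_1\}$. Put
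$$q_x=\Pr[T+\nu_x\notin\mathcal G_x],\qquad q'_x=\Pr[T\notin\mathcal G_x].$$
Draw $k$ blocks. Let $S$ consist of the cells $x\in S_0$ for which both $T$ and $T+\nu_x$ lie in $\mathcal G_x$ in every block. Let $S'=\{x\in S:q_x,q'_x\le\kappa_1^2\}$.

Outside $\mathcal G_x$ we have $(\sqrt{\rho_x}-1)^2\ge\kappa_1^2(1+\rho_x)/18$. So (12) and (13) give
$$\sum_x\big(Q(x)q'_x+P(x)q_x\big)\le D\Lambda^{O(1)}/m .$$
A cell is discarded with probability at most $k(q_x+q'_x)$, and $P\le2\min(P,Q)+2(\sqrt P-\sqrt Q)^2$. By (11) and Markov's inequality, $P(S_0\setminus S)\le D\Lambda^{O(1)}/m$ except with probability $1/\Lambda$.

Each cell lands in $S\setminus S'$ with probability at most $e^{-k\kappa_1^2}\le e^{-\Lambda^4/100}$. Another use of Markov's inequality gives the mass bound in (A4), and hence (A1).

*Step 6: the procedure.* Draw $k$ fresh blocks with statistics $T_1,\dots,T_k$, and let $\bar T$ be their sum. Output
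$$R(x)=\min(\bar\rho_x,m),\qquad\text{where}\qquad\bar\rho_x=\mathbb E[\rho_x(T_1)\mid\bar T].$$
This is again computable, by sufficiency.

Fix $x\in S'$ and drop it from the notation. By (12), $r(1-q)=\mathbb E[\rho(T)\mathbf 1\{T\in\mathcal G\}]$, so $|r-1|\le3\kappa_1$. To control the tail of $\bar\rho$, define
$$U=\sum_{j=1}^k\rho(T_j)\,\mathbf 1\{T_j\in\mathcal G\}\prod_{i<j}\mathbf 1\{T_i+\nu\notin\mathcal G\}.$$
Apply (12) to $T_j$ in the $j$th term. For every $f\ge0$ this gives
$$\mathbb E[Uf(\bar T)]=r\,\mathbb E\big[f(\bar T+\nu)\,\mathbf 1\{T_j+\nu\in\mathcal G\text{ for some }j\}\big]\le r\,\mathbb Ef(\bar T+\nu)=\mathbb E[\bar\rho f(\bar T)].$$
Thus $\bar U=\mathbb E[U\mid\bar T]$ satisfies $\bar U\le\bar\rho$ and $\mathbb E(\bar\rho-\bar U)=rq^k\le m^{-3}$. Since $U\le2k\le m$, we have $\bar U\le R\le\bar\rho$.

In $L^2$, the first term of $U$ is within $2\kappa_1$ of $1$, and the $j$th term has norm at most $2\kappa_1^{j-1}$. Hence $\|\bar U-1\|_2\le5\kappa_1$. Also $\|R-\bar U\|_2^2\le m\cdot m^{-3}$. So $\|R-1\|_2\le6\kappa_1$, which proves (A2).

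Finally, let $\bar N_x$ be the total count over the $k$ blocks. Then $\sum_{S'}Qc\bar\rho$ is a conditional expectation of $\sum_{S'}c\bar N/(kn)$. Its mean is $\sum_{S'}Qcr$, and its variance is at most $\Lambda^4\sum_{S'}Pc^2/m$. Together with $\mathbb E|\bar\rho-R|\le m^{-3}$, this proves (A3). ∎

### 4.5 Lower bounds

The first bound uses incidental parameters, in the manner of [NS48].

**Proposition 4.6.** *Let $\eta\le1/24$, and let $s\ge1$ be an integer with $\sqrt s\le\eta m\le s$. There are a family of dimension $2s+2$, a parameter $\langle u,\theta\rangle$, and a collection of members $P$ such that:*

1. *all leverages are at most $s/\eta$;*
2. *whenever $P(S)\ge1-\eta$, the vector $u$ is in the range of $\mathcal I(P,S)$, and $u^\top\mathcal I(P,S)^+u\le2/\eta$;*
3. *for some member, any given estimator from $m$ samples errs by $\Omega(\sqrt s/(\eta m))$ with probability at least $1/3$.*

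The error in item 3 exceeds the standard error $\sqrt{2/(\eta m)}$ from item 2 by a factor $\Omega(\sqrt{D/(\eta m)})$. So the conclusion of Theorem 1.1 cannot hold with discarded mass $o(D/m)$. Nor can it hold with $S=\Sigma$ under a leverage bound much larger than $m$.

*Proof.* The cells are a point $*$, which has its own parameter, and the pairs $(j,y)\in[s]\times\{-1,0,1\}$. The model is $\log P(j,y)=\alpha_j+\beta_jy+\psi y^2$, and the parameter of interest is $\psi$. For $t\in[1/4,1/2]$ and $z\in\{\pm1\}^s$, let
$$P(*)=1-12\eta,\qquad P(j,y)=4\eta(1+tz_jy)/s .$$
Then $\psi=\frac12\log(1-t^2)$. Every cell has probability at least $2\eta/s$, which gives item 1.

For each $j$ we have $u=\frac12\phi(j,1)+\frac12\phi(j,-1)-\phi(j,0)$. A set of probability at least $1-\eta$ contains at least $s/2$ complete triples. Average this identity over them. Since $u=\sum_{x\in S}a_x\phi(x)$ implies $u^\top\mathcal I(P,S)^+u\le\sum_xa_x^2/P(x)$, item 2 follows.

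For item 3, choose $z$ uniformly and give the estimator $\mathrm{Poisson}(2m)$ samples. This is at least $m$ samples with probability above $0.99$. The combined count $n_j$ of the cells $(j,\pm1)$ is Poisson with mean $16\eta m/s$, whatever $t$ is.

If $n_j\le1$, its split between the two cells has a law that does not depend on $t$. If $n_j\ge2$, convexity bounds the KL divergence between the splits under $t$ and $t'$ by $O(n_j(t-t')^2)$. Since $n_j\mathbf 1\{n_j\ge2\}\le n_j(n_j-1)$, the total divergence is $O(\eta^2m^2(t-t')^2/s)$. Le Cam's two-point argument, with $|t-t'|$ a small multiple of $\sqrt s/(\eta m)$, finishes the proof. ∎

The second bound strengthens the $\Omega(2^{n/2})$ bound of [ABCY23] for learners that must keep the given DAG.

**Proposition 4.7.** *There is an $n$-vertex DAG of in-degree $2$ with the following property. Any algorithm that, for every Bayes net $P$ on it, outputs a Bayes net $Q$ on it with $d_{\chi^2}(P,Q)\le1$ with probability $2/3$ needs $2^{n-O(n/\log n)}$ samples.*

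*Proof.* Let $k$ be the largest integer with $k^k\le2^{n-4k-5}$, so that $k^k=2^{n-O(n/\log n)}$. The DAG has $k$ roots, which are coins of bias $1/k$. A chain of $k-1$ nodes computes their AND, denoted $Y$. The other $t=n-2k+1$ nodes have the single parent $Y$. They are zero if $Y=0$, and spell a uniformly chosen hidden string if $Y=1$.

If $d_{\chi^2}(P,Q)\le1$, then $Q(A)\ge P(A)^2/2$ for every event $A$. Applied to the event that all coins are zero, this shows that their biases under $Q$ sum to at most $4$. The roots are independent under $Q$, so they are all one with probability at most $(4/k)^k$.

With at most $k^k/10$ samples, the event $Y=1$ goes unobserved with probability at least $0.9$. In that case $Q$ is independent of the hidden string. With conditional probability at least $0.9$, the hidden cell then receives at most a $10\cdot2^{-t}$ fraction of the mass of the all-ones event. A successful $Q$ would therefore give it mass at most $10\cdot2^{-t}(4/k)^k<k^{-2k}/2$. This is impossible, since its $P$-mass is $k^{-k}$. ∎

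## 5 Confidence intervals for exponential families

**Algorithm 2.**

*First stage.*

1. Compute a pilot $(S,a,F,R)$. Put $Q=Q_a$ and $\lambda=e^{-6L}$.
2. Let $H=\mathcal I(Q,S)+\lambda F$. While some $x\in S$ has $\phi(x)^\top H^+\phi(x)>m/\Lambda^2$, remove it from $S$ and update $H$.

*Second stage.*

3. Draw independent copies $R_1,\dots,R_K$ of $R$, and set
$$\hat b=\sum_{k=0}^K\frac1{k+1}\prod_{j=1}^k(1-R_j).$$
4. Let $m'=(1-1/\Lambda)m$. Draw $\mathrm{Poisson}(m')$ samples, and let $\hat P$ be their counts divided by $m'$. Draw $\xi\sim\mathcal N(0,\lambda F/m')$, and output
$$\hat\theta=a+H^+\Big(\xi+\sum_{x\in S}\phi(x)\,\hat b(x)\big(\hat P(x)-Q(x)\big)\Big).$$

**Theorem 5.1.** *There is an absolute constant $C$ such that the following holds in Settings A and B whenever $m\ge\Lambda^C$. A two-stage algorithm uses at most $m$ samples, and outputs first a matrix $H\succeq0$ and then a vector $\hat\theta$. With probability at least $1-\delta$ over the first stage:*

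**(a)** *For every nonzero $u$ in the range of $H$, the conditional law of*
$$\frac{\langle u,\hat\theta-\theta\rangle}{\sqrt{u^\top H^+u/m}}$$
*is within Kolmogorov distance $\delta$ of $\mathcal N(0,1)$.*

**(b)** *There is a set $S^\circ$ with $P(S^\circ)\ge1-D\Lambda^C/m$ and $H\succeq(1-\delta)\,\mathcal I(P,S^\circ)$.*

**(c)** *In Setting A, the set $S^\circ$ contains every $(m/\Lambda^C)$-regular set.*

*In Setting A the algorithm runs in polynomial time.*

*Proof.* In Setting B we may assume $D\le m/\Lambda^C$, since otherwise $H=0$ suffices. We analyze Algorithm 2. It is enough to prove all error bounds with $O(1/\Lambda)$ in place of $\delta$. Steps 1 and 3 use $O(m/\Lambda^2)$ samples. The Poisson sample sizes exceed the budget with probability at most $1/m$, and in that event we output anything. Condition on the pilot being accurate.

*Parts (b) and (c).* The range of $H$ is always that of $F$, and $\lambda F\preceq H\preceq3F$. Removing a cell $x$ in step 2 multiplies the determinant of $H$ on this range by
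$$1-Q(x)\,\phi(x)^\top H^+\phi(x)\le e^{-Q(x)m/\Lambda^2}.$$
So step 2 removes $Q$-mass $O(DL\Lambda^2/m)$.

From now on $S$ is the set that remains, and $S^\circ=S\cap S'$. Conditions (A1) and (A2) give (b). In Setting A, any $(m/\Lambda^{40})$-regular set $A$ satisfies $H\succeq\frac12\mathcal I(P,A)$ as long as none of its cells has been removed. So none is ever removed, which gives (c).

*Part (a).* Scale $u$ so that $u^\top H^+u=1$. Put $v=H^+u$, $g(x)=v(x)$ and $\beta=\theta-a$. Then
$$\sum_SQg^2+\lambda\|v\|_F^2=1,\qquad\max_S|g|\le\sqrt m/\Lambda.\tag{14}$$
Since $\beta(x)=\log r(x)$, we have
$$\langle u,\beta\rangle=\sum_SQg\log r+\lambda v^\top F\beta .$$
On $S^\circ$ we also have $Q\log r=(P-Q)\,b$, where $b=\sum_{k\ge0}(1-r)^k/(k+1)$. Hence $\langle u,\hat\theta-\theta\rangle=Z_0+Z_1+Z_2+Z_3$, with
$$\begin{aligned}
Z_0&=\langle v,\xi\rangle+\sum_{S^\circ}g(\hat P-P),&Z_1&=\sum_{S^\circ}g(\hat b-1)(\hat P-P),\\
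Z_2&=\sum_{S^\circ}g(\hat b-b)(P-Q),&Z_3&=\sum_{S\setminus S^\circ}g\big(\hat b(\hat P-Q)-Q\log r\big)-\lambda v^\top F\beta .
\end{aligned}$$

By (A2), (A4) and (14), $Z_0$ has variance $(1+O(1/\Lambda))/m$. By Berry–Esseen and (14), $\sqrt m\,Z_0$ is within Kolmogorov distance $O(1/\Lambda)$ of $\mathcal N(0,1)$.

By (A2) and independence, $\mathbb E(\hat b-1)^2\le\kappa^2$ on $S^\circ$. Conditioning on $\hat b$ gives $\mathbb EZ_1^2=O(\kappa^2/m)$.

For $Z_2$, write $P-Q=Q(r-1)$ and use the telescoping identity
$$\prod_{j\le k}(1-R_j)-(1-r)^k=\sum_{i=1}^k(r-R_i)(1-r)^{k-i}\prod_{j<i}(1-R_j).$$
In the $i$th term, condition on $R_1,\dots,R_{i-1}$ and apply (A3) to $R_i$, with
$$c=g\,(1-r)^{k-i+1}\prod_{j<i}(1-R_j).$$
By (A2) and (14), $\mathbb E\sum_{S^\circ}Qc^2\le\kappa^{2k}$. The terms of $b$ with $k>K$ contribute $O(\kappa^K)$. Therefore
$$\mathbb E|Z_2|\le\sum_{k\ge1}\frac{\kappa^k\Lambda^7}{\sqrt m}+O(\kappa^K)=O\Big(\frac1{\Lambda^2\sqrt m}\Big).$$

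On $S\setminus S^\circ$ we have $|\hat b|\le e^{O(L^2)}$. So, by (A4), the sum in $Z_3$ has mean absolute value at most $1/m$. Also $|\lambda v^\top F\beta|\le\sqrt\lambda\,\|\beta\|_F\le1/m$.

By Markov's inequality, $\sqrt m\,|Z_1+Z_2+Z_3|\le1/\Lambda$ except with probability $O(1/\Lambda)$. This proves (a). ∎

The two cases in the introduction now follow.

- Suppose $\mathbb E_Pv(x)^4\le A\,(\mathbb E_Pv(x)^2)^2$ for all $v$. If $P(S^\circ)\ge1-\eta$, then Cauchy–Schwarz gives $\mathcal I(P,S^\circ)\succeq(1-\sqrt{A\eta})\,\mathcal I(P,\Sigma)$.
- A hierarchical model is invariant under relabeling the levels of each variable. So all its leverages under the uniform distribution are equal, and hence equal to $D$. If $P\ge1/(AM)$ everywhere, then $\Sigma$ is $AD$-regular and (c) applies.

### 5.1 Extending Theorem 5.1 to all cells at once

**Corollary 5.2.** *Let $\varepsilon\in(0,1/2]$, and let $P$ be any member of the family. With $\tilde O(D\log M/\varepsilon)$ samples one can compute estimates $\hat p(x)$ and widths $\omega(x)\in[0,\infty]$ such that, with probability at least $9/10$,*
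$$\Big|\log\frac{P(x)}{\hat p(x)}\Big|\le\omega(x)\ \text{ for all }x,\qquad\sum_xP(x)\min(1,\omega(x)^2)\le\varepsilon.\tag{15}$$
*If $P$ lies in a known subset $\mathcal P$ of the family, one can also output $Q\in\mathcal P$ and a set $A$ with*
$$P(A),\,Q(A)\ge1-\varepsilon,\qquad\sum_{x\in A}\frac{(P(x)-Q(x))^2}{Q(x)}=O(\varepsilon).$$

*Proof.* Work in Setting B with $\delta=1/20$, and choose $m$ so that $D\Lambda^C/m\le\varepsilon/2$. Run the first stage once and the second stage $O(\log M)$ times. Let $\hat p(x)$ be the median of $Q_{\hat\theta}(x)$ over the runs. Put
$$\omega(x)=2\sqrt{\phi(x)^\top H^+\phi(x)/m}$$
if $\phi(x)$ is in the range of $H$, and $\omega(x)=\infty$ otherwise.

By (a), each run meets the first bound in (15) at a given cell with probability at least $0.85$. So the medians meet it at all cells with probability at least $0.95$. By (b),
$$\sum_{S^\circ}P\omega^2=\frac4m\,\mathrm{tr}\big(H^+\mathcal I(P,S^\circ)\big)\le\frac{5D}m\le\frac\varepsilon2,$$
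and $P(\Sigma\setminus S^\circ)\le\varepsilon/2$. This proves (15).

Now choose any $Q\in\mathcal P$ that satisfies (15) in place of $P$. One exists, because $P$ does. On $A=\{x:\omega(x)\le1\}$ we have $|\log(P/Q)|\le2\omega\le2$, and the claims follow. ∎

For positive Bayes nets on a given DAG, this takes $\tilde O(2^dn^2/\varepsilon)$ samples, as in [ABCY23]. It applies equally to Markov random fields at any temperature.

## 6 Conclusion and future directions

Once a set of probability $\tilde O(D/m)$ may be discarded, every exponential family on a finite domain admits confidence intervals of Cramér–Rao length. When the cell probabilities are bounded below as in Setting A, small leverage alone ensures that nothing is discarded.

Three questions remain. The first is whether the guarantee of Setting B can be reached in polynomial time, since our construction there computes conditional expectations by enumeration. The second is the correct logarithmic overhead, as our exponents are far too large for practical use. The third is how much misspecification such a guarantee can tolerate. Our proofs require $P$ to lie in the family.
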